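# Short Convergence Proofs for Two Bregman Projection Methods for Stochastic Convex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Butnariu, Iusem and Burachik proved convergence theorems for two algorithms which seek almost common points of a measurable family of closed convex sets in a reflexive separable Banach space. This paper gives short, self-contained proofs of both theorems at full strength. The theorem on averaged Bregman projections assumes that the Bregman distance is jointly convex on the closed convex hull of the sets, that this hull is interior to the domain of the Bregman function, and that the family has a suitably integrable selector. We derive it by four substitutions into one inequality. The original hypotheses of regular convexity and Fréchet differentiability are not needed. Under the same assumptions, the iterates tend to infinity in norm unless the averaged Bregman distance to the sets has a minimizer, which answers a question of those authors.

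**Keywords:** Stochastic convex feasibility problem, Bregman projection, Bregman monotone sequence, Five-point property, Bochner integral.

## 1 Introduction

**1.1** Let $(\Omega,\mathcal A,\mu)$ be a complete probability space and let $B$ be a real reflexive separable Banach space. Consider a family $Q_\omega$, $\omega\in\Omega$, of closed convex subsets of $B$ which is *measurable*, in the sense that
$$\{\omega\in\Omega: Q_\omega\cap F\neq\emptyset\}\in\mathcal A\quad\text{for every closed } F\subseteq B. \tag{1}$$
The *stochastic convex feasibility problem* (*SCFP*) of Butnariu and Flåm [7] asks for a point of
$$Z:=\{x\in B: x\in Q_\omega\text{ for almost all }\omega\}.$$
The problem is *consistent* if $Z\neq\emptyset$.

**1.2** Methods which average metric or entropic projections onto the sets $Q_\omega$ were studied in [5], [6] and [7]. Butnariu, Iusem and Burachik [9] passed to general Bregman projections in Banach spaces and analyzed two procedures. Algorithm A projects onto a single set, obtained by integrating the constraints which the current iterate violates. Algorithm B averages the projections onto all the sets $Q_\omega$. The main results of [9] are the corresponding convergence theorems, numbered 4.3 and 5.7 there.

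The proof for Algorithm B has three parts. Integrability of the projections is obtained by inverting a modulus of convexity. Two inequalities for the averaged distance $\Upsilon$ to the sets are then established by separate computations. Finally, weak accumulation points are identified by an appeal to the convexity of $\Upsilon$. The proof for Algorithm A follows the measures of several families of exceptional sets. In both theorems, the criterion for strong convergence rests on cyclic monotonicity.

**1.3** Our purpose is to prove both theorems without any of these devices, and without using any result of [9]. The simplifications are the following.

* For Algorithm B, we prove one inequality in which two points are left free (Lemma 5.3). Special choices of these points give the two inequalities of [9] and identify the fixed points. Another choice identifies the weak accumulation points, because the expression in which the limit is taken is *affine*. No convexity or semicontinuity of $\Upsilon$ is required.
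* Integrability follows from a linear growth bound which every Bregman distance satisfies (Lemma 2.2).
* For Algorithm A, we follow a single convex function, the mean violation of the constraints.
* The criterion for strong convergence is read off from the definition of the Bregman distance.

**1.4** Several ideas used here are due to others. Lemma 5.3 is a form of the five-point property of Csiszár and Tusnády [12]. Their approach was applied to jointly convex Bregman distances in finite dimensions by Byrne and Censor [10], whose work is the closest to ours after [9]; see also Bauschke, Combettes and Noll [2]. The two ingredients of that lemma, the projection inequality and Jensen's inequality, already occur in [9, Lemma 5.6]. Telescoping to obtain a rate is a standard step; see Chen and Teboulle [11] and Léger and Aubin-Frankowski [14].

Taking limits in a difference of two Bregman distances with the same first argument is familiar from the theory of firmly nonexpansive type operators [13], [17]. The uniqueness argument for weak limits is the usual adaptation of Opial's [15], as in [9] and [1]. The contribution of this paper is to combine these ideas so that the remaining machinery becomes unnecessary. I know of no shorter proof in the generality of [9], although I have not been able to check the related treatment in the monograph [8].

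**1.5** Sections 2 and 3 contain the facts about projections and sequences which serve both algorithms. The two convergence theorems are proved in Sections 4 and 5. Section 6 discusses the hypotheses and the question left open in [9].

## 2 Bregman projections

**2.1** Let $f:B\to(-\infty,+\infty]$ be convex and lower semicontinuous. Denote its domain by $\mathcal D$ and the interior of $\mathcal D$ by $\mathcal D^\circ$. We assume:

$(B1)$ *$\mathcal D$ is closed, $\mathcal D^\circ\neq\emptyset$, and $f$ has a Gâteaux derivative $f'(x)\in B^*$ at each $x\in\mathcal D^\circ$.*

$(B2)$ *On $\mathcal D$, the function $f$ is continuous and strictly convex.*

The *Bregman distance* [4] is
$$D(u,x)=f(u)-f(x)-\langle f'(x),u-x\rangle,\qquad u\in\mathcal D,\ x\in\mathcal D^\circ .$$
It is nonnegative and vanishes only when $u=x$. We also assume:

$(B3)$ *The sets $L_\alpha(x)=\{u\in\mathcal D: D(u,x)\le\alpha\}$, where $x\in\mathcal D^\circ$ and $\alpha\in\mathbb R$, are bounded.*

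These sets are closed by $(B1)$ and $(B2)$.

The derivative of a continuous, Gâteaux differentiable convex function on an open convex set is norm-to-weak\* continuous [16, Proposition 2.8]. By the uniform boundedness principle, $f'$ is therefore bounded along every sequence which converges in norm to a point of $\mathcal D^\circ$. These two facts imply that $D$ is norm continuous on $\mathcal D^\circ\times\mathcal D^\circ$.

Expanding the definition gives the three-point identity [11]: for $x,y\in\mathcal D^\circ$ and $u\in\mathcal D$,
$$D(u,x)-D(u,y)=D(y,x)+\langle f'(y)-f'(x),u-y\rangle. \tag{2}$$
Thus *the difference $D(u,x)-D(u,y)$ is a continuous affine function of $u$*. In particular, it respects both averages and weak limits.

**2.2** The next lemma contains all that we need about projections. Its second part is classical.

**Lemma.** *Assume $(B1)$–$(B3)$ and let $x\in\mathcal D^\circ$.*

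(i) *There is a number $R=R(x)$ such that*
$$\|u-x\|\le R\,\bigl(1+D(u,x)\bigr)\quad\text{for all }u\in\mathcal D. \tag{3}$$

(ii) *On each nonempty closed convex set $K\subseteq\mathcal D^\circ$, the function $D(\cdot,x)$ has a unique minimizer $p=\Pi_K(x)$, and*
$$D(p,x)+D(u,p)\le D(u,x)\quad\text{for all }u\in K. \tag{4}$$

**Proof.** (i) Choose $R$ so that $L_1(x)$ lies within distance $R$ of $x$, and put $t=1/(1+D(u,x))$. By convexity, $D(x+t(u-x),x)\le tD(u,x)\le1$. Hence $t\|u-x\|\le R$.

(ii) On $K$, the function $D(\cdot,x)$ is continuous and strictly convex, and its level sets are bounded. Since $B$ is reflexive, it has exactly one minimizer $p$. Its derivative at $p$ in the direction $u-p$ is $\langle f'(p)-f'(x),u-p\rangle$, which must be nonnegative. Now (4) follows from (2) with $y=p$. ∎

## 3 Bregman functions

**3.1** As in [9], we call $f$ a *Bregman function* if it satisfies $(B1)$–$(B3)$ and the following two conditions.

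$(B4)$ *The sets $\{x\in\mathcal D^\circ: D(u,x)\le\alpha\}$, where $u\in\mathcal D$ and $\alpha\ge0$, are bounded.*

$(B5)$ *If $\{x^k\}\subset\mathcal D^\circ$ is bounded, $\{y^k\}\subset\mathcal D$ and $D(y^k,x^k)\to0$, then $\|y^k-x^k\|\to0$.*

By a *weak accumulation point* of a sequence we mean the weak limit of a subsequence.

**3.2** Both algorithms generate sequences of the following kind, called Bregman monotone in [1].

**Lemma.** *Let $f$ be a Bregman function, let $\emptyset\ne M\subseteq\mathcal D^\circ$, and let $\{x^k\}\subset\mathcal D^\circ$ satisfy*
$$D(z,x^{k+1})\le D(z,x^k)\quad\text{for all }z\in M,\ k\ge0. \tag{5}$$

(i) *The sequence is bounded, and so has weak accumulation points.*

(ii) *Suppose that all these points belong to $M$. Suppose also that the terms $x^k$, $k\ge1$, lie in a closed convex subset of $\mathcal D^\circ$ on which $f'$ is sequentially weak-to-weak\* continuous. Then $\{x^k\}$ converges weakly to a point of $M$.*

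(iii) *If $\{x^k\}$ converges weakly to $x^*\in M$, then it converges strongly if and only if*
$$\liminf_{k\to\infty}\,\langle f'(x^k),x^*-x^k\rangle\ge0. \tag{6}$$

**Proof.** (i) This follows from (5), $(B4)$ and reflexivity.

(ii) Let $a$ and $b$ be weak accumulation points. They lie in the given closed convex set, since it is weakly closed. By (5), the sequence
$$D(a,x^k)-D(b,x^k)=f(a)-f(b)-\langle f'(x^k),a-b\rangle$$
converges. Its limit is $-D(b,a)$ along a subsequence tending weakly to $a$, and $D(a,b)$ along one tending weakly to $b$. Hence $D(a,b)=0$, so $a=b$. A bounded sequence in $B$ with only one weak accumulation point converges weakly.

(iii) By the definition of $D$,
$$D(x^*,x^k)+\langle f'(x^k),x^*-x^k\rangle=f(x^*)-f(x^k).$$
The right side has nonpositive upper limit, because $f$ is weakly lower semicontinuous. So (6) forces $D(x^*,x^k)\to0$, and $(B5)$ gives strong convergence. Conversely, if $x^k\to x^*$ in norm, then $\{f'(x^k)\}$ is bounded and the terms in (6) tend to zero. ∎

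## 4 The Algorithm A

**4.1** In this section $f:B\to\mathbb R$ is a Bregman function and
$$Q_\omega=\{x\in B: g(\omega,x)\le0\},$$
where $g:\Omega\times B\to\mathbb R$ is measurable in $\omega$, and convex and continuous in $x$. The hypotheses of [9] on $g$ are:

$(I)$ *$g(\cdot,\bar x)$ is integrable for some $\bar x\in B$.*

$(II)$ *There are an integrable function $h_2:\Omega\to\mathbb R_+$ and a function $h_1:\mathbb R_+^2\to\mathbb R_+$, with $h_1(r,\cdot)$ continuous on $[0,r]$ and $h_1(r,0)=0$, such that for almost all $\omega$,*
$$|g(\omega,u)-g(\omega,v)|\le h_1\bigl(r,\tfrac12\|u-v\|\bigr)\,h_2(\omega)\quad\text{whenever }\|u\|,\|v\|\le r.$$

Together they make $g(\cdot,x)$ integrable for every $x$. Define
$$\Psi(x,y)=\int_{\{\omega:\,g(\omega,y)>0\}}g(\omega,x)\,d\mu(\omega),\qquad K(y)=\{x\in B:\Psi(x,y)\le0\}.$$

**Algorithm A.** *Starting from any $x^0\in B$, put $x^{k+1}=\Pi_{K(x^k)}(x^k)$.*

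**4.2** The following is Theorem 4.3 of [9].

**Theorem.** *In the setting of Section 4.1, suppose that $Z\neq\emptyset$, and let $x^0\in B$.*

(i) *Algorithm A generates a well-defined bounded sequence, all of whose weak accumulation points lie in $Z$.*

(ii) *If $f'$ is sequentially weak-to-weak\* continuous, the sequence converges weakly to some $x^*\in Z$. The convergence is then strong if and only if (6) holds.*

**Proof.** Consider the mean violation
$$G(x)=\int_\Omega\max\{g(\omega,x),0\}\,d\mu(\omega).$$
Clearly
$$Z=\{x:G(x)=0\},\qquad \Psi(\cdot,y)\le G,\qquad \Psi(y,y)=G(y).$$
Put $H=\int_\Omega h_2\,d\mu$. By $(II)$, if $\Phi$ is $G$ or one of the functions $\Psi(\cdot,y)$, then
$$|\Phi(u)-\Phi(v)|\le H\,h_1\bigl(r,\tfrac12\|u-v\|\bigr)\quad\text{for }\|u\|,\|v\|\le r. \tag{7}$$
These convex functions are therefore continuous. Each $K(y)$ is thus closed and convex, and it contains $Z$. By Lemma 2.2, the iterates exist and
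$$D(x^{k+1},x^k)\le D(z,x^k)-D(z,x^{k+1})\quad\text{for all }z\in Z.$$
So (5) holds with $M=Z$, and $\|x^k\|\le r$ for some $r>0$ and all $k$. The right side above tends to zero, so $\|x^{k+1}-x^k\|\to0$ by $(B5)$. Since $\Psi(x^{k+1},x^k)\le0$, inequality (7) gives
$$G(x^k)\le\Psi(x^k,x^k)-\Psi(x^{k+1},x^k)\le H\,h_1\bigl(r,\tfrac12\|x^{k+1}-x^k\|\bigr)\longrightarrow0.$$
Being convex and continuous, $G$ is weakly lower semicontinuous. Hence it vanishes at every weak accumulation point. This proves (i), and (ii) follows from Lemma 3.2. ∎

## 5 The Algorithm B

**5.1** We return to a general measurable family $Q_\omega$ and a Bregman function $f:B\to(-\infty,+\infty]$. Let $S$ be the closed convex hull of $\bigcup_\omega Q_\omega$. We use three of the four compatibility conditions of [9], keeping their labels.

$(C1)$ *$S\subseteq\mathcal D^\circ$.*

$(C3)$ *There is a measurable $\phi:\Omega\to B$ such that $\phi(\omega)\in Q_\omega$ almost everywhere and $D(\phi(\cdot),x)$ is integrable for each $x\in\mathcal D^\circ$.*

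$(C4)$ *$D$ is convex on $S\times S$.*

Under $(C3)$ we may discard a null set and suppose that every $Q_\omega$ is nonempty. For $x\in\mathcal D^\circ$, write $P_\omega x=\Pi_{Q_\omega}(x)$ and
$$Tx=\int_\Omega P_\omega x\,d\mu(\omega),\qquad \Upsilon(x)=\int_\Omega D(P_\omega x,x)\,d\mu(\omega).$$
These are the operator $\mathbf\Pi^f$ and the function $\Upsilon_f$ of [9]. We denote by $\operatorname{Fix}T$ the set of fixed points of $T$, and by $\operatorname{Argmin}\Upsilon$ the set of minimizers of $\Upsilon$ over $\mathcal D^\circ$.

**Algorithm B.** *Starting from any $x^0\in\mathcal D^\circ$, put $x^{k+1}=Tx^k$.*

We use two standard properties of the Bochner integral over a probability space. It commutes with continuous affine functionals. Consequently, by the separation theorem, the integral of a function with values in a closed convex set belongs to that set.

**5.2** We first check that the algorithm is well defined.

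**Lemma.** *Assume $(C1)$ and $(C3)$, and let $x\in\mathcal D^\circ$. Then $\Upsilon(x)$ is finite, the function $\omega\mapsto P_\omega x$ is Bochner integrable, and $Tx\in S$.*

**Proof.** For a closed convex set $F\subseteq B$, put
$$v_F(\omega)=\inf\{D(u,x):u\in Q_\omega\cap F\}.$$
By Lemma 2.2, this infimum is attained whenever it is finite. Thus $v_F(\omega)\le\alpha$ exactly when $Q_\omega$ meets the closed set $F\cap L_\alpha(x)$, and $v_F$ is measurable by (1). Uniqueness of the projection gives $\{\omega:P_\omega x\in F\}=\{v_F=v_B\}$. Since $B$ is separable, taking closed balls for $F$ shows that $\omega\mapsto P_\omega x$ is strongly measurable.

Now $D(P_\omega x,x)\le D(\phi(\omega),x)$ almost everywhere, so $\Upsilon(x)<\infty$. By (3),
$$\int_\Omega\|P_\omega x-x\|\,d\mu(\omega)\le R\,\bigl(1+\Upsilon(x)\bigr)<\infty .$$
Hence $Tx$ exists. It lies in $S$ because every $P_\omega x$ does. ∎

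**5.3** The convergence analysis rests on the next inequality.

**Lemma.** *Assume $(C1)$, $(C3)$ and $(C4)$. For all $x,y\in\mathcal D^\circ$,*
$$\Upsilon(x)+D(Ty,y)\le\Upsilon(y)+\bigl[D(Ty,x)-D(Ty,Tx)\bigr]. \tag{8}$$

**Proof.** Apply (4) with $K=Q_\omega$ and $u=P_\omega y$, and then subtract $D(P_\omega y,y)$:
$$D(P_\omega x,x)-D(P_\omega y,y)+D(P_\omega y,P_\omega x)\le D(P_\omega y,x)-D(P_\omega y,y).$$
By (2), the right side is a continuous affine function of $P_\omega y$, so its integral is $D(Ty,x)-D(Ty,y)$. The term $D(P_\omega y,P_\omega x)$ is measurable and nonnegative, and the inequality shows that it is integrable. Therefore
$$\Upsilon(x)-\Upsilon(y)+\int_\Omega D(P_\omega y,P_\omega x)\,d\mu(\omega)\le D(Ty,x)-D(Ty,y).$$
The remaining integral is at least $D(Ty,Tx)$ by Jensen's inequality. Indeed, the epigraph of $D$ over $S\times S$ is closed by continuity and convex by $(C4)$, so it contains the integral of $\bigl(P_\omega y,P_\omega x,D(P_\omega y,P_\omega x)\bigr)$. ∎

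**5.4** The following result contains Theorem 5.7 of [9].

**Theorem.** *Let $f$ be a Bregman function, assume $(C1)$, $(C3)$ and $(C4)$, and let $\{x^k\}$ be generated by Algorithm B. Then $\operatorname{Fix}T=\operatorname{Argmin}\Upsilon$, this set contains every weak accumulation point of $\{x^k\}$, and*
$$\Upsilon(x^k)\le\Upsilon(y)+\frac{D(Ty,x^0)}{k+1}\quad\text{for all }y\in\mathcal D^\circ,\ k\ge0. \tag{9}$$
*Moreover:*

(A) *If $\operatorname{Argmin}\Upsilon\neq\emptyset$, the sequence is bounded and has weak accumulation points.*

(B) *If, in addition, $f'$ is sequentially weak-to-weak\* continuous on $S$, the sequence converges weakly to some $x^*\in\operatorname{Argmin}\Upsilon$. The convergence is then strong if and only if (6) holds.*

(C) *If $Z\neq\emptyset$, then $(C3)$ need not be assumed, and $\operatorname{Fix}T=\operatorname{Argmin}\Upsilon=Z$. In particular, (A) and (B) hold with $Z$ in place of $\operatorname{Argmin}\Upsilon$.*

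**Proof.** We make four choices of $x$ in (8).

*Take $x=Ty$.* The bracket is nonpositive, so
$$\Upsilon(Ty)+D(Ty,y)\le\Upsilon(y).$$
Hence $\{\Upsilon(x^k)\}$ is nonincreasing, and every minimizer of $\Upsilon$ is a fixed point of $T$.

*Take $x\in\operatorname{Fix}T$.* The bracket vanishes, so $\Upsilon(x)\le\Upsilon(y)$ for all $y$. Thus $\operatorname{Fix}T=\operatorname{Argmin}\Upsilon$.

*Take $x=x^j$.* We obtain
$$\Upsilon(x^j)-\Upsilon(y)\le D(Ty,x^j)-D(Ty,x^{j+1}). \tag{10}$$
Summing over $j=0,\dots,k$ and using $\Upsilon(x^k)\le\Upsilon(x^j)$ gives (9). In particular, $\Upsilon(x^k)\to\inf\Upsilon$.

*Take $x=w$, the weak limit of a subsequence $\{x^{k_j}\}$ with $k_j\ge1$.* This is allowed because $S$ is weakly closed, so that $w\in S\subseteq\mathcal D^\circ$. With $y=x^{k_j-1}$ we get
$$\Upsilon(w)\le\Upsilon(x^{k_j-1})+\bigl[D(x^{k_j},w)-D(x^{k_j},Tw)\bigr].$$
By (2), the bracket is a fixed continuous affine function evaluated at $x^{k_j}$. It therefore tends to its value at $w$, which is $-D(w,Tw)\le0$. Hence $\Upsilon(w)\le\inf\Upsilon$, that is, $w\in\operatorname{Argmin}\Upsilon$.

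If $y\in\operatorname{Argmin}\Upsilon$, then $Ty=y$ and the left side of (10) is nonnegative. So (5) holds with $M=\operatorname{Argmin}\Upsilon$. Since $x^k\in S$ for $k\ge1$, Lemma 3.2 yields (A) and (B).

Finally, let $z\in Z$. The constant function $\phi=z$ satisfies $(C3)$. For $x\in\mathcal D^\circ$, we have $\Upsilon(x)=0$ exactly when $P_\omega x=x$ almost everywhere, that is, when $x\in Z$. Since $\Upsilon\ge0$ and $\emptyset\ne Z\subseteq\mathcal D^\circ$, it follows that $\operatorname{Argmin}\Upsilon=Z$. This proves (C). ∎

## 6 Comments

**6.1** Theorem 5.7 of [9] has two further hypotheses. One is that $f$ be Fréchet differentiable on $\mathcal D^\circ$. The other is condition $(C2)$, which requires $f$ to be regularly convex when $\Omega$ is infinite and $S$ is unbounded. Neither was used above. Gâteaux differentiability already makes $D$ continuous on $\mathcal D^\circ\times\mathcal D^\circ$, and (3) replaces $(C2)$.

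The two inequalities of [9, Lemma 5.6] are the cases $x=Ty$ and $y\in\operatorname{Fix}T$ of (8). In both, one of the two points is tied down. Leaving both free is what allows the second and fourth substitutions in Section 5.4.

**6.2** Remark 5.8(ii) of [9] asks whether weak convergence of a sequence generated by Algorithm B implies that $\Upsilon$ has a minimizer, or that $T$ has a fixed point. For the squared norm of a Hilbert space this was known from [5]. The answer is affirmative throughout the setting of [9].

**Corollary.** *Let $f$ be a Bregman function and assume $(C1)$, $(C3)$ and $(C4)$. Then exactly one of the following holds:*

(i) *$\operatorname{Fix}T=\operatorname{Argmin}\Upsilon\neq\emptyset$, and every sequence generated by Algorithm B is bounded.*

(ii) *$\operatorname{Fix}T=\operatorname{Argmin}\Upsilon=\emptyset$, and every such sequence satisfies $\|x^k\|\to\infty$.*

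**Proof.** If $\operatorname{Argmin}\Upsilon\ne\emptyset$, apply Theorem 5.4(A). Otherwise, Theorem 5.4 shows that $\{x^k\}$ has no weak accumulation point. By reflexivity, it has no bounded subsequence. ∎

**6.3** Item (vi) of [9, Theorem 5.7] speaks of accumulation points without naming the topology. We have taken it to be the weak topology, as the proof in [9] does. The assertion would be false for the norm topology. Bauschke, Matoušková and Reich [3] exhibit two intersecting closed convex sets in a Hilbert space for which a sequence of averaged metric projections does not converge in norm. Such a sequence has no norm accumulation point, since that point would lie in $Z$, and (5) with $f=\|\cdot\|^2$ would then force norm convergence.
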